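\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{defn}{Definition}
\newtheorem{thm}[defn]{Theorem}
\newtheorem{lem}[defn]{Lemma}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{cor}[defn]{Corollary}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}

\begin{document}
\title{Matrix Flow Formulation for Network Coding and Nearly One-Way Undirected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The path gain formulation of Subramanian and Thangaraj resembles the path formulation of multicommodity flow. We ask what the corresponding edge formulation describes. Adding the path gains through each edge gives a flow of matrices of rank at most one, specified by polynomially many linear and quadratic equations. These equations are solvable exactly when some reorientation of a subnetwork has a scalar linear solution, with delay-free cycles allowed. Their solvability does not depend on which terminal of a session is its source. The capacity of one multicast session in an undirected network is known to share this property. We show that the property fails for two sessions on nine nodes, even for nonlinear interactive codes with fixed schedules and vanishing error. The failure can be arbitrarily large. For every $0<\epsilon<1$, we construct an undirected network with $O(\epsilon^{-3})$ nodes in which, while background multicast sessions keep rate one, a node $p$ can send to a node $q$ at rate one, but $q$ can send to $p$ at rate at most $\epsilon$. We also prove that in no network can $\epsilon$ be replaced by zero.
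\end{abstract}
\begin{IEEEkeywords}
Algebraic network coding, Path gains, Source independence, Undirected networks.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{N}{etwork} coding was introduced in \cite{acly}, and its linear version was expressed by polynomial equations in \cite{km}. Subramanian and Thangaraj \cite{st} rewrote these equations with one variable for each source-sink path. Their system has degree two, but it can have exponential size. Its quadratic conditions involve only sums of path gains: at each edge, they remember the route that follows the edge and forget the route that precedes it, except for its source.

It is natural to ask what happens if both routes are forgotten. In routing, this step turns the path formulation of multicommodity flow into the compact edge formulation, and nothing is lost. In network coding, it produces a conserved flow of matrices of rank at most one.

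In this work, we determine what such a flow certifies. It certifies a linear code after the edges are reoriented, possibly into cycles without delay (Theorem~\ref{thm:orient}). One might then expect the flow equations to describe linear coding in \emph{undirected} networks. They do not, because they also forget which terminal of each session is the source. Our main results show that an undirected network can be very sensitive to this choice.
\begin{enumerate}
\item With two multicast sessions on nine nodes, moving one source reduces the achievable multiple of the rates $(2,1)$ from $1$ to at most $23/24$ (Theorem~\ref{thm:small}).
\item While background multicast sessions keep rate one, a unicast session can have rate $1$ in one direction and rate at most $\epsilon$ in the other (Theorem~\ref{thm:diode}).
\item For any fixed rates of the other sessions, a unicast session that has positive rate in one direction has positive rate in the other (Theorem~\ref{thm:positive}).
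\end{enumerate}
Thus the ratio between the two directions is always finite, but it is unbounded. The codes in the first two results are scalar and linear over any field. The upper bounds apply to all codes with a fixed schedule, including nonlinear and interactive ones.

The closest earlier result is the \emph{source independence} theorem of Li, Li and Lau \cite{lili,lll}: the capacity of a single multicast session in an undirected network depends on the set of terminals and not on the choice of source. Chan \cite{chan} identified this capacity with a secret key capacity. For several sessions, key agreement has been separated from undirected network coding in the one-shot setting \cite{kft,ando}. Dougherty and Zeger \cite{dz} gave a solvable directed network that becomes unsolvable when all edges and all sessions are reversed. The conjecture that routing is optimal for undirected multiple unicast would have implied source independence for unicast sessions. It was recently disproved \cite{zll}, and the gaps between coding, routing and cuts have since been studied in \cite{gap,cutgap}. Routing rates and cut bounds are both source independent.

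To our knowledge, the capacity region of an undirected network has not previously been shown to depend on the choice of sources. Our examples use multicast sessions, and we do not settle the case in which every session is unicast. The proof of Theorem~\ref{thm:orient} is elementary. It combines the description of linear codes by local constraints \cite{forney} with an orientation step in the spirit of \cite{chan}. Our upper bounds use entropy inequalities of the kind developed in \cite{hkl,jvy,ks}.

Section~\ref{sec:problem} fixes the coding models. Section~\ref{sec:flow} derives and interprets the flow equations. Section~\ref{sec:examples} presents the small example and then the nearly one-way networks. Section~\ref{sec:reverse} extracts a reverse route from an arbitrary forward code, and Section~\ref{sec:conclusion} concludes.

\section{The Network Coding Problem}
\label{sec:problem}
A network is a finite connected multigraph $G=(V,E)$ without loops. Edges have unit capacity unless capacities $c_e$ are specified. A \emph{session} has one source and a set of sinks, which together are its \emph{terminals}. It is \emph{unicast} if it has one sink. A node may be a terminal of several sessions and may also relay.

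\subsection{Scalar linear codes}
Let $\mathbb F$ be a field, and give each edge a direction. Write $\In(v)$ and $\Out(v)$ for the edges entering and leaving $v$. The source symbols form a vector $\mathbf x\in\mathbb F^s$; a session of integer rate $r$ contributes $r$ symbols. There are $t$ demands, each made by one node for one symbol. Row $j$ of the $t\times s$ matrix $D$ is the unit vector of the symbol requested by demand $j$. Let $\Pi_v$ and $\Pi'_v$ be the diagonal $0/1$ matrices that select the symbols generated at $v$ and the demands made at $v$, respectively.

A scalar linear code is a system
\begin{equation}
\label{eq:code}
\mathbf y=A\mathbf y+B\mathbf x,\qquad \hat{\mathbf x}=C\mathbf y+N\mathbf x,
\end{equation}
with edge symbols $\mathbf y\in\mathbb F^E$ and outputs $\hat{\mathbf x}\in\mathbb F^t$. The outgoing symbols and outputs of a node may depend only on its incoming symbols and its own source symbols. The code is a \emph{solution} if $I-A$ is invertible and $\hat{\mathbf x}=D\mathbf x$ for every $\mathbf x$. On an acyclic network this is the usual notion. When cycles are allowed, we call it a \emph{delay-free solution}. The symbols are then uniquely determined, but there need not be an order in which the nodes can compute them.

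\subsection{General codes in undirected networks}
In an undirected network, the two directions of an edge share its capacity. A code has independent uniform messages $M_i$, one for each session, and a finite list of transmissions. The sender, edge and finite alphabet of each transmission are fixed in advance. Its value is an arbitrary function of the sender's messages and of what the sender has received earlier. Let $K_v$ consist of the messages generated at $v$ and everything received by $v$. The code is assigned a length $n>0$. The \emph{load} of a set of transmissions is the sum of the logarithms of their alphabet sizes, divided by $n$.

\begin{defn}
\label{def:ach}
Rates $(R_i)$ are \emph{achievable} with capacities $(c_e)$ if, for every $\eta>0$, some code has load at most $c_e+\eta$ on each edge $e$ and satisfies $|H(M_i)/n-R_i|\le\eta$ and $H(M_i\mid K_v)\le\eta n$ for every session $i$ and each of its sinks $v$.
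\end{defn}

For positive capacities, this is the usual region for vanishing error. One inclusion is Fano's inequality. For the other, repeat the code and route a Slepian--Wolf hash \cite{sw} of each message to its sinks, at an extra load of $O(\eta)$. The set of achievable pairs of rates and capacities is closed, and it is convex by time sharing.

Let $Z_{ab}$ collect all transmissions from $a$ to $b$, and let $\ell_{ab}$ be their load. Then $Z_{ab}$ is a function of $K_a$ and a part of $K_b$. Induction along the list of transmissions gives the following fact.

\emph{Cut property.} For every $U\subseteq V$, the messages generated in $U$ and the transmissions entering $U$ from outside determine $K_v$ for all $v\in U$.

For the upper bounds in Section~\ref{sec:examples}, we take codes with $\eta\to0$, divide entropies by $n$, and pass to a subsequence on which the finitely many loads and joint entropies converge. There, $H$, $I$ and $\ell$ denote the limits, and ``determines'' means that the limiting conditional entropy is zero. In particular, $H(Z_{ab})\le\ell_{ab}$. The load entering a set $U$ is at least the total rate of the messages generated outside $U$ and demanded inside it.

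\section{Formulation Using Matrix Flows}
\label{sec:flow}
\subsection{Derivation from path gains}
Suppose first that $G$ is directed and acyclic. In \cite{st}, each path $P$ from a source symbol $i$ to a demand $j$ has a gain $a(P)$. The no-interference conditions say that these gains add up to $D_{ji}$. For an edge $e$, form a matrix with a column for each source symbol and a row for each continuation of $e$ to a demand. An entry is the total gain of the paths through $e$ with that source and that continuation. The edge compatibility conditions say that this matrix has rank at most one.

Adding the rows that end at the same demand gives a $t\times s$ matrix $\Phi_e$. Its $(j,i)$ entry is the total gain of the paths from $i$ to $j$ through $e$. Adding rows cannot increase rank, and every path is conserved at its intermediate nodes. Hence
\begin{align}
\sum_{e\in\Out(v)}\Phi_e-\sum_{e\in\In(v)}\Phi_e&=D\Pi_v-\Pi'_vD &&(v\in V),\label{eq:cons}\\
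\operatorname{rank}\Phi_e&\le1 &&(e\in E).\label{eq:rank}
\end{align}
We call these the \emph{flow equations}, and now regard the $st|E|$ matrix entries as the variables. The equations make sense on any network. They have degree two, since \eqref{eq:rank} is the vanishing of the $2\times2$ minors. Reversing $e$ and negating $\Phi_e$ preserves them, so their solvability depends only on the undirected network.

\subsection{What a flow certifies}
\begin{thm}
\label{thm:orient}
The flow equations are solvable over $\mathbb F$ if and only if one can delete some edges and direct the others so that the resulting network has a delay-free solution over $\mathbb F$.
\end{thm}
\begin{IEEEproof}
Given a delay-free solution, put $f=(I-A)^{-1}B$ and $g=C(I-A)^{-1}$. Let $\Phi_e=g_ef_e$ be the product of column $e$ of $g$ and row $e$ of $f$, and let $\Phi_e=0$ on deleted edges. Substitute $f=Af+B$ in the first sum of \eqref{eq:cons} and $g=gA+C$ in the second. The terms containing $A$ cancel, which leaves $gB\Pi_v-\Pi'_vCf$. Now $gB=Cf=D-N$. Also $N\Pi_v=\Pi'_vN$, because $N$ only connects symbols and demands at the same node. This proves \eqref{eq:cons}.

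Conversely, factor a solution of the flow equations as $\Phi_e=g_ef_e$. Consider the vectors
\[
(\mathbf x,\mathbf y,\hat{\mathbf x})=(\mathbf x,(f_e\mathbf x)_{e\in E},D\mathbf x),\qquad \mathbf x\in\mathbb F^s.
\]
The variables \emph{at $v$} are its source symbols, its outputs and the symbols on its incident edges. Project this space of vectors onto the variables at $v$, and choose linear equations defining the projection. The equations of all nodes form a system
\begin{equation}
\label{eq:local}
Q_E\mathbf y+Q_T\hat{\mathbf x}=Q_S\mathbf x,
\end{equation}
which has a solution for every $\mathbf x$. The identity
\[
\sum_{e\in\Out(v)}g_ey_e-\sum_{e\in\In(v)}g_ey_e=D\Pi_v\mathbf x-\Pi'_v\hat{\mathbf x}
\]
holds on the original space and involves only variables at $v$. It therefore holds for every solution of \eqref{eq:local}. Summing over $v$ shows that every solution has $\hat{\mathbf x}=D\mathbf x$.

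Keep a set $E'$ of edges whose columns form a basis of the column space of $Q_E$. With the other edge symbols set to zero, \eqref{eq:local} is still solvable for every $\mathbf x$. Taking $\mathbf x=0$ shows that $[Q_{E'}\ Q_T]$ has independent columns. Keep a set of rows on which this matrix is square and invertible.

Expand its determinant along the groups of rows belonging to the individual nodes. Some term is nonzero. Thus the columns can be partitioned into sets $O_v$ such that the retained rows of $v$ are invertible on $O_v$. Every column in $O_v$ is a variable at $v$, so each output is assigned to its own node and each edge to one of its endpoints. Direct the edges in $O_v$ away from $v$, and solve the retained equations of $v$ for the variables in $O_v$. The result has the form \eqref{eq:code}, with $I-A$ invertible. Its unique solution must be the solution of \eqref{eq:local} supported on $E'$, so $\hat{\mathbf x}=D\mathbf x$.
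\end{IEEEproof}

In some networks the degrees force the directions, and the flow equations are then an exact formulation of polynomial size.

\begin{prop}
Suppose that $G$ is directed and acyclic, and that each symbol is demanded exactly once. Suppose also that, at each node, the number of incoming edges and source symbols equals the number of outgoing edges and demands. Then the flow equations are solvable if and only if $G$, with its given directions, has a scalar linear solution.
\end{prop}
\begin{IEEEproof}
One implication has been proved. For the other, take $D=I$ and write $\Phi_e=g_ef_e$. Let $U$ be the initial segment, ending at $v$, of a topological order. Suppose that $m_+$ symbols must leave $U$ and $m_-$ must enter it. Exactly $m_+-m_-$ edges leave $U$, and by \eqref{eq:cons} their matrices add up to a diagonal matrix of rank $m_++m_-$. Hence $m_-=0$, and the vectors $g_e$ of these edges form a basis for the coordinates of the leaving symbols.

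In particular, the $g_e$ with $e\in\Out(v)$ and the unit vectors of the demands at $v$ are linearly independent. Apply a dual family of functionals to
\[
\sum_{e\in\Out(v)}g_ef_e+\Pi'_v=\sum_{e\in\In(v)}g_ef_e+\Pi_v.
\]
This expresses each outgoing $f_e\mathbf x$ and each demanded symbol in terms of the symbols available at $v$.
\end{IEEEproof}

\subsection{Moving a source}
To \emph{move the source} of a session is to exchange the roles of its source and one of its sinks.

\begin{lem}
\label{lem:move}
Moving a source preserves solvability of the flow equations.
\end{lem}
\begin{IEEEproof}
Treat the symbols of the session one at a time. Let demand $j$ for symbol $i$ be made at the new source. In every $\Phi_e$, subtract row $j$ from the rows of the other demands for $i$, and then negate row $j$. Regard demand $j$ as being made at the old source. The new matrices satisfy \eqref{eq:cons} for the new problem, and their ranks are unchanged.
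\end{IEEEproof}

If every matrix flow could be implemented in the undirected network, even asymptotically and nonlinearly, then the sources of any scalar linear solution could be moved at no cost. We next show how far this is from being true.

\section{Networks in Which the Source Matters}
\label{sec:examples}
\subsection{A small example}
Consider the network with nodes $p,r_1,w_1,u,v,w_2,r_2,q,z$ and the fifteen edges of Table~\ref{tab:small}. Session $X=(X_1,X_2)$ has source $p$ and sinks $q$ and $z$. Session $Y$ has terminals $p,r_1,r_2,q$. When $p$ is the source of $Y$, the table gives an acyclic solution over every field.

\begin{table}[ht]
\caption{The nine-node network and its code.}
\label{tab:small}
\centering
\begin{tabular}{l|l}
\hline
Edges & Symbols\\
\hline
$p\to r_1$ (two edges) & $X_1$ and $Y$\\
$r_1\to w_1$, $w_1\to u$, $w_1\to z$ & $X_1$\\
$p\to u$, $u\to r_2$ & $Y+X_2$\\
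$r_1\to v$, $v\to q$ & $Y+X_1$\\
$u\to v$ & $Y+X_1+X_2$\\
$v\to w_2$, $w_2\to r_2$, $w_2\to z$ & $X_2$\\
$r_2\to q$ (two edges) & $X_2$ and $Y$\\
\hline
\end{tabular}
\end{table}

\begin{thm}
\label{thm:small}
Regard this network as undirected, and move the source of $Y$ to $q$. The flow equations for the rates $(2,1)$ remain solvable over every field. However, if the rates $(2\lambda,\lambda)$ are achievable, then $\lambda\le23/24$.
\end{thm}
\begin{IEEEproof}
The first assertion follows from Theorem~\ref{thm:orient} and Lemma~\ref{lem:move}. For the second, we show that both $r_1v$ and $ur_2$ must be used mostly against their directions in the table. This leaves too little room for $X$.

Put $j_i=\ell_{zw_i}$, and let $\iota(a)$ be the load entering $a$ from nodes other than $z$. Since $z$ decodes $X$, we have
\begin{equation}
\label{eq:j}
j_1+j_2\le2-2\lambda
\end{equation}
and $2\lambda\le I(X;K_{w_1})+1-j_2$. Together with $H(K_{w_1})\le\iota(w_1)+j_1$ and the fact that $r_1$ decodes $Y$, this gives
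\begin{equation}
\label{eq:know}
\begin{aligned}
H(K_{w_1}\mid X)&\le\iota(w_1)+1-2\lambda+j_1-j_2,\\
H(K_{r_1}\mid Y)&\le\iota(r_1)-\lambda.
\end{aligned}
\end{equation}
The cut property for $\{p,r_1\}$ and for $V\setminus\{p\}$ gives
\begin{align*}
\lambda&\le\ell_{vr_1}+\ell_{up}+H(K_{w_1}\mid X),\\
2\lambda&\le\ell_{pu}+H(K_{r_1}\mid Y).
\end{align*}
Add these inequalities and use $\ell_{up}+\ell_{pu}\le1$ and \eqref{eq:know}:
\[
\ell_{vr_1}\ge6\lambda-2-\iota(r_1)-\iota(w_1)-j_1+j_2.
\]
Apart from $w_1z$, six edges meet $\{p,r_1,w_1\}$. They carry a load of at least $\lambda$ into $p$. They also carry at least $2\lambda-j_2$ into $\{u,v,w_2,r_2,q\}$. Hence $\iota(r_1)+\iota(w_1)\le6-3\lambda+j_2$, and
\begin{equation}
\label{eq:left}
\ell_{vr_1}\ge9\lambda-8-j_1.
\end{equation}

At the other end, \eqref{eq:know} holds with the indices $1$ and $2$ exchanged. The cut property for $V\setminus\{q,r_2\}$ and for $\{q\}$ gives
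\begin{align*}
\lambda&\le\ell_{r_2u}+\ell_{qv}+H(K_{w_2}\mid X),\\
2\lambda&\le\ell_{vq}+H(K_{r_2}\mid Y).
\end{align*}
Apart from $w_2z$, six edges meet $\{q,r_2,w_2\}$. They carry at least $2\lambda$ into $q$ and at least $\lambda-j_1$ into $\{p,r_1,w_1,u,v\}$. The same calculation yields
\begin{equation}
\label{eq:right}
\ell_{r_2u}\ge9\lambda-8-j_2.
\end{equation}

Finally, $X$ must enter $\{v,w_2,r_2,q\}$ through $r_1v$, $uv$, $ur_2$ and $zw_2$. By \eqref{eq:j}, \eqref{eq:left} and \eqref{eq:right},
\begin{align*}
2\lambda&\le3-\ell_{vr_1}-\ell_{r_2u}+j_2\\
&\le19-18\lambda+j_1+2j_2\le23-22\lambda.
\end{align*}
Therefore $\lambda\le23/24$.
\end{IEEEproof}

By the single-session theorem of \cite{lili,lll}, two is the smallest number of sessions for which source independence can fail.

\subsection{Nearly one-way networks}
In the small example, $Y$ has extra sinks, and moving its source forces two edges of one cut to turn around. We now make $Y$ unicast and force it to use arbitrarily many edges of one cut.

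Fix $k\ge1$ and put $L=2k(k+1)$. Start with left nodes $u_0,\ldots,u_k$ and right nodes $v_0,\ldots,v_k$, and set $p=u_0$ and $q=v_k$. Join them by the $2k+1$ \emph{rungs}
\[
u_iv_i\quad(0\le i\le k),\qquad u_iv_{i-1}\quad(1\le i\le k).
\]
A \emph{chain} is a path with $L$ new internal nodes. For each stage $i=1,\ldots,k$, add four chains.
\begin{enumerate}
\item The \emph{left relay chain} joins $p$ to $u_i$. Its internal nodes demand a message $X_i$, generated at $p$.
\item The \emph{left noise chain} joins $p$ to $u_i$. Its $j$-th internal node generates a message $W_{ij}$.
\item The \emph{right relay chain} joins $v_{i-1}$ to $v_i$. Its $j$-th internal node is denoted $w_{ij}$.
\item The \emph{right noise chain} joins $v_{i-1}$ to $v_i$. Its $j$-th internal node generates a message $W'_{ij}$.
\end{enumerate}
Write $W'_{i0}=X_i$, and add two families of sinks, called \emph{checkers}.
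\begin{itemize}
\item For $1\le j\le L$, the checker $z_{ij}$ demands $W_{i1},\ldots,W_{iL}$. It is adjacent to $w_{ij}$ and to the sources of all these messages except $W_{ij}$.
\item For $0\le j\le L$, the checker $z'_{ij}$ demands $W'_{i0},\ldots,W'_{iL}$. It is adjacent to $v_i$ and to the sources of all these messages except $W'_{ij}$.
\end{itemize}
Call this network $G_k$, and call the sessions just described its \emph{background}. It is a simple graph with unit capacities and $O(k^3)$ nodes.

\begin{thm}
\label{thm:diode}
Let every background session of $G_k$ have rate one, and add a unicast session $Y$ between $p$ and $q$.
\begin{enumerate}
\item From $p$ to $q$, rate one is achieved by an acyclic scalar linear solution over every field.
\item From $q$ to $p$, the flow equations for rate one are solvable over every field, but every rate achievable in the undirected network is at most $2/(k+1)$.
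\end{enumerate}
\end{thm}
\begin{IEEEproof}[Proof of 1)]
Put $\overline W_i=\sum_{j=1}^LW_{ij}$ and $Y_i=Y+X_{i+1}+\cdots+X_k$. Thus $Y_k=Y$ and $Y_{i-1}=Y_i+X_i$. Each internal node of a noise chain adds its own message to the symbol that it forwards. Each internal node of a relay chain forwards its input unchanged.

Node $p$ sends $Y_0$ to $v_0$. In stage $i$, it sends $X_i$ into the left relay chain and $Y_i$ into the left noise chain. Node $u_i$ then sends $Y_i+\overline W_i$ to $v_i$ and $Y_{i-1}+\overline W_i$ to $v_{i-1}$.

Suppose inductively that $v_{i-1}$ knows $Y_{i-1}$. It computes $\overline W_i$ and sends it along the right relay chain, so that $v_i$ obtains $Y_i$. In particular, $q$ obtains $Y$. Node $v_{i-1}$ also sends $Y_{i-1}$ into the right noise chain. Node $v_i$ subtracts $Y_i$ from the output of that chain and obtains $\sum_{j=0}^LW'_{ij}$.

Each checker receives the sum of its demanded messages from $w_{ij}$ or $v_i$, and all but one of the summands from their sources. It therefore decodes. Every edge is used once, and the directions used are acyclic.
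\end{IEEEproof}

\begin{IEEEproof}[Proof of 2)]
Solvability of the flow equations follows from part 1), Theorem~\ref{thm:orient} and Lemma~\ref{lem:move}. Now suppose that $Y$ is sent from $q$ to $p$ at an achievable rate $R$.

\emph{Step 1: Checkers are silent.} The degree of a checker equals the total rate of its demands. All its edges therefore have incoming load one and outgoing load zero. Moreover, each incoming variable has entropy one and is determined by the demanded messages. Transmissions from checkers have entropy zero, so we omit them when applying the cut property.

\emph{Step 2: Relay chains carry almost nothing else.} Associate the message $X_i$ with the left relay chain of stage $i$, and the tuple $(W_{i1},\ldots,W_{iL})$ with the right relay chain. Every internal node of a relay chain knows a variable of entropy one that is determined by the associated messages. On the left, this variable is $X_i$. On the right, it is the transmission from $w_{ij}$ to $z_{ij}$, by Step 1.

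A chain has $L+1$ edges and $L$ internal nodes. In each relay chain, select an internal node $w$ with incoming load at most $1+1/L$. It generates no message, so $H(K_w)\le1+1/L$. Consequently,
\begin{equation}
\label{eq:relay}
H(K_w\mid\text{the associated messages})\le1/L.
\end{equation}

\emph{Step 3: Noise chains reveal almost nothing else.} In each noise chain, select an internal node whose outgoing load along the chain is at most $1+1/L$. Let $\mathcal M$ be any set of these selected nodes. Let $O$ collect their transmissions along the chains, in both directions. Let $\Omega$ collect all messages generated outside $\mathcal M$, including $Y$. We claim that
\begin{equation}
\label{eq:noise}
I(O;\Omega)\le|\mathcal M|/L.
\end{equation}
For each node of $\mathcal M$, take the checker $z_{ij}$ or $z'_{ij}$ with the same indices as its message $W_{ij}$ or $W'_{ij}$. This checker demands that message. It has no neighbor in $\mathcal M$, because $\mathcal M$ contains at most one node from each chain. Apply the cut property to these checkers together with all non-checker nodes outside $\mathcal M$. It shows that $(\Omega,O)$ determines every message generated in $\mathcal M$. Hence $H(O\mid\Omega)\ge|\mathcal M|$. Since $H(O)\le|\mathcal M|(1+1/L)$, the claim follows.

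\emph{Step 4: The message $Y$ needs every rung $u_iv_i$.} Fix $0\le i\le k$. Consider the left chains of all stages greater than $i$ and, if $i\ge1$, the right chains of stage $i$. Let $\mathcal M$ and $\mathcal W$ be the selected nodes of the noise chains and relay chains among them. Each set has at most $k$ elements. Define $O$ and $\Omega$ as in Step 3, and let $\Omega'$ be $\Omega$ without $Y$.

The left noise chain of stage $i$ is not among the chosen chains. Thus $\Omega'$ contains all messages associated with the chosen relay chains. Writing $K_{\mathcal W}=(K_w)_{w\in\mathcal W}$, we obtain $H(K_{\mathcal W}\mid\Omega')\le k/L$ from \eqref{eq:relay}.

Delete $\mathcal M$, $\mathcal W$, all checkers and the rung $u_iv_i$. No remaining rung or intact chain joins
\[
\{u_0,\ldots,u_i,v_0,\ldots,v_{i-1}\}
\]
to the other left and right nodes. The component of $p$ therefore does not contain $q$. By the cut property for this component, the variables $\Omega'$, $O$, $K_{\mathcal W}$ and $Z_{v_iu_i}$ determine $Y$. Using \eqref{eq:noise}, we get
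\begin{align}
R&=I(Y;O,K_{\mathcal W},Z_{v_iu_i}\mid\Omega')\nonumber\\
&\le I(O;\Omega)+H(K_{\mathcal W}\mid\Omega')+\ell_{v_iu_i}\nonumber\\
&\le2k/L+\ell_{v_iu_i}.\label{eq:rung}
\end{align}

\emph{Step 5: The rungs have one unit of backward load in total.} Let $U$ consist of the right nodes, the internal nodes of all right chains, and the checkers $z_{i1}$ and $z'_{i0}$ of all stages. The $k(L+1)$ messages $X_i$ and $W_{ij}$ are generated outside $U$ and demanded inside it. Positive load can enter $U$ only through the rungs and the $k(L-1)$ edges from left noise chains to the checkers $z_{i1}$. The $2k+1$ rungs therefore carry at least $2k$ from left to right, and
\[
\sum_{i=0}^k\ell_{v_iu_i}\le1.
\]
Averaging \eqref{eq:rung} over $i$ gives
\[
R\le\frac{2k}{L}+\frac1{k+1}=\frac2{k+1}.
\]
This completes the proof.
\end{IEEEproof}

By Theorem~\ref{thm:orient}, the reversed problem has a binary delay-free solution at rate one. No choice of block length, alphabet or schedule can implement that solution. The proof distinguishes the two models through the cut property. A delay-free solution determines the symbols of the whole network, but the inputs to a proper subset of the nodes need not determine the symbols inside it.

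\section{A Reverse Route From a Forward Code}
\label{sec:reverse}
The bound in Theorem~\ref{thm:diode} cannot be improved to zero in any network. The idea is to switch off the forward session. The transmissions entering its sink then become redundant, and compressing them frees capacity on an edge. Freed edges allow a larger set of nodes to pool what they receive, so the argument can continue until it reaches the source.

\begin{thm}
\label{thm:positive}
In an undirected network with capacities $c$, suppose that a unicast session from $p$ to $q$ has an achievable rate $r>0$ while the other sessions have rates $(R_i)$. Then there are $\delta>0$ and a path between $p$ and $q$ such that $(R_i)$ remains achievable when the capacities along that path are reduced by $\delta$. In particular, $(R_i)$ is achievable together with rate $\delta$ from $q$ to $p$.
\end{thm}
\begin{IEEEproof}
Denote the unicast message by $Y$. Let $\mathcal K$ be the set of capacity vectors for which $(R_i)$ alone is achievable. This set is closed and convex, and it is preserved by increasing capacities. It contains $c$, since we can fix $Y$ at a value for which the sum of the other sinks' equivocations is at most its average.

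Call an edge \emph{spare} if its capacity can be reduced by a positive amount without leaving $\mathcal K$. Let $S$ be the set of spare edges, with indicator vector $\mathbf 1_S$. By convexity, there is $\delta>0$ with
\begin{equation}
\label{eq:spare}
c-\delta\mathbf 1_S\in\mathcal K.
\end{equation}
Let $U$ be the component of $q$ in $(V,S)$. It suffices to prove that $p\in U$. Suppose otherwise.

Take a code of length $n$ and tolerance $\eta$ as in Definition~\ref{def:ach}. Here entropies are not normalized. Let $T_1,\ldots,T_m$ be the transmissions entering $U$, in time order, and let $b_j$ be the logarithm of the alphabet size of $T_j$. Let $M_U$ collect the messages generated in $U$, and put
\[
h_j=H(T_j\mid T_1,\ldots,T_{j-1},M_U,Y)\le b_j.
\]
The message $Y$ is independent of $M_U$ and is demanded in $U$. By the chain rule and the cut property,
\begin{equation}
\label{eq:saving}
\sum_j(b_j-h_j)\ge I(Y;T_1,\ldots,T_m\mid M_U)\ge n(r-2\eta).
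\end{equation}

Run $J$ independent copies of the code in parallel. For the moment, treat their values of $Y$ as randomness known to every node. Along a spanning tree of spare edges in $U$, broadcast the copies of $M_U$ at the start. Broadcast each block of copies of $T_j$ along the same tree as soon as it is recovered. The extra load on a spare edge is at most $\Gamma+O(\eta)$, where $\Gamma=\sum_iR_i+\sum_ec_e$.

The receiver of $T_j$ now has all the conditioning variables in the definition of $h_j$. By the Slepian--Wolf theorem \cite{sw}, the block of $J$ copies of $T_j$ can be replaced by a hash of $Jh_j+o(J)$ bits, from which the receiver recovers the block with probability tending to one. The sender does not need the side information. Since $m$ is fixed, all recoveries succeed with probability tending to one as $J\to\infty$. By Fano's inequality, each sink of the other sessions then has equivocation at most $\eta nJ+o(J)$, given the shared randomness. Fix that randomness at a value for which the sum of these equivocations is at most its average.

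Let $J\to\infty$ and then $\eta\to0$, along a subsequence on which the saved loads converge. By \eqref{eq:saving},
\[
c+\Gamma\mathbf 1_S-d\in\mathcal K,
\]
where $d\ge0$ is supported on the edges between $U$ and its complement, and $\sum_ed_e\ge r$. Combining this vector with \eqref{eq:spare} in the proportions $\delta:\Gamma$ gives
\[
c-\frac{\delta}{\delta+\Gamma}\,d\in\mathcal K.
\]
Some edge leaving $U$ is therefore spare, contrary to the definition of $U$.
\end{IEEEproof}

The theorem requires an actual forward code. A matrix flow does not guarantee a positive rate in either direction.

\begin{cor}
In the network of Theorem~\ref{thm:small}, with $Y$ generated at $q$, add a second edge $uv$ and a unicast session between $u$ and $v$. The rates $(2,1,0)$ are achievable, and the flow equations for $(2,1,1)$ are solvable over every field. However, $(2,1,R)$ is not achievable for any $R>0$, in either direction of the new session.
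\end{cor}
\begin{IEEEproof}
For the flow equations, put the new session on the new edge. To achieve $(2,1,0)$, send $X_1$ along $p,r_1,w_1,u$, send $X_2$ along $p,u,v,w_2,r_2,q$, and send $Y$ along $q,r_2,u$. Node $u$ sends $Y+X_1$ to $v$, which forwards it to $r_1$ and $q$. Node $r_1$ decodes $Y$ and sends it to $p$. The nodes $w_1$ and $w_2$ serve $z$ as before.

The proofs of \eqref{eq:j}, \eqref{eq:left} and \eqref{eq:right} do not use the capacity of $uv$. They remain valid if we also condition on the new message when applying the cut property. At $\lambda=1$, they give $j_1=j_2=0$ and $\ell_{vr_1}=\ell_{r_2u}=1$. Only the two edges $uv$ can then carry load into $\{v,w_2,r_2,q\}$, and $X$ needs both. The rate from $u$ to $v$ is therefore zero. By Theorem~\ref{thm:positive}, so is the rate from $v$ to $u$.
\end{IEEEproof}

\section{Conclusion}
\label{sec:conclusion}
Summing path gains on one side of each edge preserves the scalar linear network coding problem \cite{st}. Summing on both sides gives a system of polynomial size that describes delay-free codes with freely chosen edge directions. This system does not distinguish a source from its sinks, whereas the capacity region of an undirected network does, starting with two sessions. With the other rates fixed, the two directions of a unicast session can differ by an arbitrarily large factor, though never by an infinite one.

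Our nearly one-way networks have many background sessions, and the bound requires them to keep their full rates. If all rates are halved, time sharing serves the reversed session. We do not know whether source independence holds when every session is unicast. We also leave open the largest ratio between the two directions in a simple unit-capacity network with $\nu$ nodes, which Theorem~\ref{thm:diode} shows to be $\Omega(\nu^{1/3})$.

\begin{thebibliography}{99}
\bibitem{acly} R.~Ahlswede, N.~Cai, S.-Y.~R.~Li, and R.~W.~Yeung, ``Network information flow,'' \emph{IEEE Trans. Inf. Theory}, vol.~46, no.~4, 2000.
\bibitem{km} R.~Koetter and M.~M\'edard, ``An algebraic approach to network coding,'' \emph{IEEE/ACM Trans. Netw.}, vol.~11, no.~5, 2003.
\bibitem{st} A.~T.~Subramanian and A.~Thangaraj, ``Path gain algebraic formulation for the scalar linear network coding problem,'' arXiv:0807.1158.
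\bibitem{lili} Z.~Li and B.~Li, ``Network coding in undirected networks,'' in \emph{Proc. 38th Conf. Information Sciences and Systems}, 2004.
\bibitem{lll} Z.~Li, B.~Li, and L.~C.~Lau, ``A constant bound on throughput improvement of multicast network coding in undirected networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~3, 2009.
\bibitem{chan} C.~Chan, ``Generating secret in a network,'' Ph.D. dissertation, Massachusetts Institute of Technology, 2010.
\bibitem{kft} G.~Kato, M.~Fujiwara, and T.~Tsurumaru, ``Advantage of the key relay protocol over secure network coding,'' arXiv:2111.13328.
\bibitem{ando} Y.~Ando, E.~Chen, G.~Kato, T.~Tsurumaru, D.~Zhang, and D.~Zvada, ``Key relay and secure network coding: One-shot equivalence and separation on undirected networks,'' arXiv:2611.16776.
\bibitem{dz} R.~Dougherty and K.~Zeger, ``Nonreversibility and equivalent constructions of multiple-unicast networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~11, 2006.
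\bibitem{zll} X.~Zhang, B.~Li, and Z.~Li, ``Network coding can beat routing in undirected multiple-unicast networks,'' arXiv:2610.09367.
\bibitem{gap} ``A $\Theta(\log k)$ worst-case gap between network coding and fractional routing in undirected multiple-unicast networks,'' arXiv:2612.40124.
\bibitem{cutgap} ``An $\Omega(\sqrt{\log k})$ to $O(\log k)$ gap between the cut bound and network coding capacity in undirected multiple-unicast networks,'' arXiv:2612.43920.
\bibitem{forney} G.~D.~Forney, Jr., ``Codes on graphs: Normal realizations,'' \emph{IEEE Trans. Inf. Theory}, vol.~47, no.~2, 2001.
\bibitem{hkl} N.~J.~A.~Harvey, R.~Kleinberg, and A.~Rasala Lehman, ``On the capacity of information networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~6, 2006.
\bibitem{jvy} K.~Jain, V.~V.~Vazirani, and G.~Yuval, ``On the capacity of multiple unicast sessions in undirected graphs,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~6, 2006.
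\bibitem{ks} G.~Kramer and S.~A.~Savari, ``Edge-cut bounds on network coding rates,'' \emph{J. Netw. Syst. Manage.}, vol.~14, no.~1, 2006.
\bibitem{sw} D.~Slepian and J.~K.~Wolf, ``Noiseless coding of correlated information sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, no.~4, 1973.
\end{thebibliography}
\end{document}
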